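# THE SLOPE OF THE ASYMPTOTIC BOUND FOR SPHERICAL CODES

Claude

*Autonomous unpublished manuscript*

*ABSTRACT.* Manin and Marcolli showed that the code points of spherical codes densely fill the region under a continuous decreasing curve $R=\alpha(\varphi)$. We bound the derivative of this unknown function from both sides at every angle in $(0,\pi/2)$. The two bounds become asymptotically equal as $\varphi\to0$: all Dini derivatives of $\alpha$ are $-(1+o(1))/(\varphi\ln2)$.

The main tool is a nonlinear spoiling operation, *unfolding*, which lowers the dimension of a code with almost no loss of density. At small angles, the slope it certifies is optimal among all spoiling operations up to a lower order term.

We also show that $\alpha(\varphi)=\log_2(\sigma/\sin(\varphi/2))+O(\varphi)$, where $\sigma$ is the upper limit of the $n$-th roots of the optimal sphere packing densities in $\mathbf R^n$.

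## 1. Introduction: definitions and summary of results

**1.1. Discrete codes.** Over a fixed finite alphabet, the pairs (rate, relative distance) of all codes accumulate in the undergraph of a continuous function $\alpha_q$, see [Man81], [Aa84]. The proof uses *spoiling operations*, such as puncturing and shortening, which turn one code into others with nearby parameters. They confine the graph of $\alpha_q$ to a cone at each of its points. Whether $\alpha_q$ is differentiable is an old open question (see [TsVlNo07]).

We study the corresponding question for spherical codes. There, as it turns out, the cones can be made arbitrarily narrow at one end of the range.

**1.2. Spherical codes and their asymptotic bound.** A *spherical code* is a finite set $X\subset S^{n-1}$ with at least two points. Its *code point* is $(n^{-1}\log_2\operatorname{card}X,\varphi_X)$, where $\varphi_X$ is the least angle between distinct points of $X$. We write $M(n,\varphi)$ for the largest cardinality of a code with $\varphi_X\ge\varphi$.

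Following [ManMar18], let $\mathcal A\subset\mathbf R_+\times[0,\pi]$ be the set of accumulation points of code points, and let $\mathcal U$ be its interior in $\mathbf R_+\times[0,\pi]$. The *asymptotic bound* is
$$\alpha(\varphi)=\sup\{R\mid (R,\varphi)\in\mathcal U\},\qquad \sup\emptyset=0 .$$
Theorem 2.9.9 of [ManMar18] states that $\alpha$ is continuous and decreasing on $(0,\pi/2]$, that $\alpha(\pi/2)=0$, that $\alpha(\varphi)\to\infty$ as $\varphi\to0$, and that $\mathcal U$ is the undergraph of $\alpha$.

**1.2.1. Change of variables.** Throughout the paper,
$$\rho=\sin(\varphi/2)=e^{-t},\qquad a(t)=\limsup_{n\to\infty}\frac{\ln M(n,\varphi)}n,\qquad G(t)=t-a(t).\tag{1.1}$$
The angle $\pi/2$ corresponds to $t_0=\frac12\ln2$, and $\varphi\to0$ corresponds to $t\to\infty$. We check in sec. 2.1 that $\alpha(\varphi)=a(t)/\ln2$. A statement of this kind appears in [ManMar22], Remark 2.4.

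Since $a$ is not known to be differentiable everywhere, we write $Da$ for any one of its four Dini derivatives, and $D_+a$ for the lower right one.

**1.3. Earlier results.** The *values* of $a$ satisfy the covering bound $a(t)\ge-\ln\sin\varphi$ for $\varphi\le\pi/2$. The upper bound of [KaLe78] was improved in [Op26], and the exact exponent of the linear programming bound was found in [Sa26]. For small angles the best upper and lower bounds on $a$ still differ by about $0.27$. They therefore give no information about the slope of $a$ on short intervals.

For the *slope*, the inequality $Da\le1$ is the asymptotic form of Sidelnikov's inequality [Si74]. In the other direction, the controlling regions of [ManMar18] use the line through $(R,\cos\varphi)=(0,-1)$. This corresponds to $Da\ge2a/(e^{2t}-1)$, a bound that tends to zero as $t\to\infty$. One can do better by transferring to the sphere the puncturing on anticodes of [LaLi98], [Kai18]. That method never gives more than $1/4$ (Remark 2.3.4).

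**1.4. Summary.** Our main result, Theorem 2.7.1, states that for every $0<\varphi<\pi/2$
$$\max\Big\{\frac{a(t)}{10\,t},\ 1-\frac4t\Big\}\le Da(t)\le1,\tag{1.2}$$
and that for all sufficiently large $t$, with an absolute constant $C$,
$$Da(t)\ge\frac{a(t)}t-C\,\frac{\ln t}{t^2}.\tag{1.3}$$
Thus $\alpha$ is strictly decreasing and locally bi-Lipschitz on $(0,\pi/2)$. At any corner of its graph, the ratio of the two slopes is $1+O(1/\ln(1/\varphi))$ as $\varphi\to0$.

No spoiling operation, in the broad sense of Definition 2.2.1, can certify a slope greater than $a(t)/t$. Among such operations, the lower bound in (1.2) is therefore optimal within a factor $10$ at all these angles, and (1.3) is optimal up to its last term.

Next, let $\Delta_n$ be the maximal density of sphere packings in $\mathbf R^n$, and put $\sigma=\limsup\Delta_n^{1/n}$. Theorem 3.1.1 gives an explicit form of
$$\alpha(\varphi)=\log_2\frac{\sigma}{\sin(\varphi/2)}+O(\varphi).$$
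Together the two theorems show that $2^{-\alpha(\varphi)}$ is strictly differentiable at $\varphi=0$, with derivative $1/(2\sigma)$.

We do not prove that $\alpha$ is differentiable at any prescribed angle in $(0,\pi/2)$, or that the upper limit in (1.1) is a limit. We do not improve the numerical bounds on $\sigma$.

**1.5. Plan of the paper.** Section 2 constructs the spoiling operations and proves (1.2) and (1.3). It does not use the results of [ManMar18]. Section 3 treats the relation with sphere packings.

## 2. Spoiling operations and the slope of the asymptotic bound

**2.1. The growth exponent.** Let $\mu_n$ be the uniform probability measure on $S^{n-1}$, and $\gamma_m$ the standard Gaussian measure on $\mathbf R^m$. We use three standard facts.

(i) A cap of angular radius $\psi$ has measure $(\sin\psi)^{n+o(n)}$, locally uniformly in $\psi\in(0,\pi/2]$.

(ii) The *lift* $x\mapsto(x,\sqrt{r^2-|x|^2})$ maps the ball of radius $r$ in $\mathbf R^n$ to the sphere of radius $r$ in $\mathbf R^{n+1}$, and does not decrease distances.

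(iii) $M(n,\varphi)\le2n$ for $\varphi\ge\pi/2$, by [Ra55]. Hence $a(t)=0$ for $t\le t_0$.

**2.1.1. Lemma** (cf. [Si74]). *For $0\le t<t'$ we have $0\le a(t')-a(t)\le t'-t$. For $t>t_0$ we have $a(t)>0$ and $\frac12\ln2\le G(t)\le\ln2$.*

**Proof.** Monotonicity is clear. Take a code with distances at least $2e^{-t'}$, and a random cap with $\sin\psi=e^{t-t'}$. On average the cap contains a fraction $e^{(t-t')n+o(n)}$ of the code, and it lies in a ball of radius $\sin\psi$. Rescaling and lifting give a code with distances at least $2e^{-t}$. Hence $a(t)\ge a(t')+t-t'$.

In particular $G$ is nondecreasing, so $G(t)\ge G(t_0)=\frac12\ln2$. Finally, the caps of radius $\varphi$ around a maximal code cover the sphere. So $a(t)\ge-\ln\sin\varphi$, which is positive and at least $t-\ln2$. ∎

**2.1.2. Proposition.** *For $\varphi>0$, the point $(R,\varphi)$ lies in $\mathcal U$ if and only if $R\ln2<a(t)$. In particular $\alpha(\varphi)=a(t)/\ln2$.*

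**Proof.** Let $R\ln2<a(t)$. For infinitely many $n$ there is a code in $S^{n-1}$ with exactly $\lceil2^{Rn}\rceil+1$ points and angles at least $\varphi$. Move one of its points towards another until the minimal angle first equals $\varphi$. The resulting code points differ from $(R,\varphi)$ and converge to it, so $(R,\varphi)\in\mathcal A$. The condition $R\ln2<a(t)$ is open by Lemma 2.1.1, so $(R,\varphi)\in\mathcal U$.

Now let $R\ln2\ge a(t)$. Every neighbourhood of $(R,\varphi)$ contains a rectangle $(R_1,R_2)\times(\psi_1,\psi_2)$ with $\psi_1>0$ and $R_1>\limsup n^{-1}\log_2M(n,\psi_1)$. Codes whose points lie in this rectangle have bounded dimension and bounded cardinality. So $\mathcal A$ meets the rectangle within finitely many lines $R=\mathrm{const}$, and $(R,\varphi)\notin\mathcal U$. ∎

**2.2. Spoiling operations and their limits.** We allow any rule that discards part of the sphere and moves the remaining points individually.

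**2.2.1. Definition.** *A spoiling operation from $(n,t)$ to $(n',t')$ is a Borel map $f:E\to S^{n'-1}$, defined on a Borel set $E\subset S^{n-1}$, such that $|x-y|\ge2e^{-t}$ implies $|f(x)-f(y)|\ge2e^{-t'}$.*

Applying $f$ to a randomly rotated code gives
$$M(n',\varphi')\ge\mu_n(E)\,M(n,\varphi).\tag{2.1}$$
The next statement bounds what can be deduced in this way.

**2.2.2. Proposition.** *Fix $t,t'>0$, $s\in[0,t]$ and $s'$. Suppose that for infinitely many $n$ there is a spoiling operation from $(n,t)$ to $(n',t')$, with $n'/n$ in a compact subset of $(0,\infty)$, such that $\mu_n(E)e^{sn}\ge e^{s'n'-o(n)}$. Then $s'/t'\le s/t$. In particular, if $t'>t$, then $(s'-s)/(t'-t)\le s/t$.*

**Proof.** The preimage of an open cap of radius $\varphi'/2$ has angular diameter at most $\varphi$. By the isodiametric inequality on the sphere (due to Schmidt, see [BoSa20]), its measure is at most that of a cap of radius $\varphi/2$.

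Put $\Lambda=-\ln\mu_n(E)\ge0$. Averaging over the centre of the cap gives $-\Lambda-n't'\le-nt+o(n)$. Since $s\le t$,
$$s'n'-o(n)\le sn-\Lambda\le\frac st(nt-\Lambda)\le\frac st\,n't'+o(n).\qquad∎$$

**2.3. Operations on a block of coordinates.** Our operations change only a small block of $m$ coordinates, and remove $k$ dimensions from it.

**2.3.1. Definition.** *A triple $(\ell,\tau,P)$ of real numbers, with $\tau>0$, is admissible if there is $L\ge1$ with the following property. For all large $k$ and $m=\lfloor Lk\rfloor$, there are a Borel set $\Omega\subset\{u\in\mathbf R^m:|u|^2\le2m\}$ and a Borel map $\Psi:\Omega\to\mathbf R^{m-k}$ such that, uniformly in $u,v\in\Omega$,*
$$\gamma_m(\Omega)\ge e^{-\ell k-o(k)},\qquad|\Psi u|^2\le|u|^2+Pk+o(k),\qquad|\Psi u-\Psi v|^2\ge|u-v|^2-4\tau k .$$

**2.3.2. Lemma.** *If $t>0$, the triple $(\ell,\tau,P)$ is admissible, and $P+\tau e^{2t}>0$, then*
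$$D_+a(t)\ge\frac{2(a(t)-\ell)}{P+\tau e^{2t}}.\tag{2.2}$$

**Proof.** Fix a small $\varepsilon>0$ and put $k=\lfloor\varepsilon n\rfloor$. Work on the sphere of radius $\sqrt n$, and write its points as $(u,z)$ with $u\in\mathbf R^m$. For a uniform point, the density of $u$ with respect to $\gamma_m$ is
$$\frac{\Gamma(n/2)}{(n/2)^{m/2}\,\Gamma((n-m)/2)}\Big(1-\frac{|u|^2}n\Big)^{(n-m-2)/2}e^{|u|^2/2}.$$
By Stirling's formula, this is at least $e^{-O(m^2/n)}$ when $|u|^2\le2m$. Therefore the set $E=\{(u,z):u\in\Omega\}$ has measure at least $\exp(-n(\ell\varepsilon+O(\varepsilon^2))-o(n))$.

On $E$ consider the map $(u,z)\mapsto(\Psi u,z)\in\mathbf R^{n-k}$. Its values have squared norm at most $n(1+P\varepsilon+o(1))$. Pairs at squared distance at least $4\rho^2n$ go to pairs at squared distance at least $4n(\rho^2-\tau\varepsilon)$. After lifting and rescaling, we obtain for large $n$ a spoiling operation from $(n,t)$ to $(n-k+1,t')$, for any fixed
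$$t'>t_\varepsilon:=\frac12\ln\frac{1+P\varepsilon}{\rho^2-\tau\varepsilon}=t+\frac\varepsilon2(P+\tau e^{2t})+O(\varepsilon^2).$$
By (2.1) and the continuity of $a$,
$$a(t_\varepsilon)\ge\frac{a(t)-\ell\varepsilon-O(\varepsilon^2)}{1-\varepsilon}=a(t)+\varepsilon(a(t)-\ell)-O(\varepsilon^2).$$
The numbers $t_\varepsilon$ fill a right neighbourhood of $t$, and (2.2) follows. ∎

The first example is the spherical version of puncturing on an anticode.

**2.3.3. Lemma.** *For $t>t_0$ we have $D_+a(t)\ge a(t)/(10t)$. If $e^{2t}\ge10$, then $D_+a(t)\ge1/10$.*

**Proof.** Let $0<\tau<1$, and take $L=1$ and $\Psi=0$. Choose $c\in\mathbf R^k$ with $|c|^2=(1-\tau)k$, and put
$$\Omega=\{u:|u-c|^2\le\tau k,\ \big||u|^2-k\big|\le k^{2/3}\}.$$
On each sphere of this shell, $\Omega$ is a cap of radius $\arcsin\sqrt\tau+o(1)$. Hence $(-\frac12\ln\tau,\tau,-1)$ is admissible, and
$$D_+a(t)\ge\frac{2a(t)+\ln\tau}{\tau e^{2t}-1}\qquad(e^{-2t}<\tau\le1).\tag{2.3}$$
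The case $\tau=1$ is obtained by passing to the limit.

If $e^{2t}\le10$, take $\tau=1$ and use $2t/(e^{2t}-1)\ge(\ln10)/9$. If $e^{2t}\ge10$, take $\tau=10e^{-2t}$. This gives $(\ln10-2G)/9\ge(\ln2.5)/9>1/10$, and $1/10\ge a(t)/(10t)$. ∎

**2.3.4. Remark.** With $y=\tau e^{2t}$, the right side of (2.3) is $(\ln y-2G)/(y-1)\le\ln(y/2)/(y-1)<1/4$. Puncturing is inefficient because it discards most of the information held in the deleted coordinates. We will store that information in the other coordinates instead.

**2.4. Unfolding.** Let $F:\mathbf R^m\to\mathbf R^m$ be 1-Lipschitz. Replacing each point $u$ by any one of its preimages does not decrease distances. If the fibres are large and well spread out, we can choose the preimages close to an affine subspace of codimension $k$, and then project onto that subspace.

Filling a higher-dimensional region with a folded sheet is an idea familiar from Shannon's bandwidth compression [Sh49] and from snake maps in metric geometry [Gu07]. Distance-preserving maps between Hamming spaces are studied in [Po17]. The estimate below is a second moment argument of the type used for projections of fractals [Kau68] and for vector balancing [TuMeRi20]. What we need, and what appears to be new, is a version with almost no loss of density.

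Put
$$K(z)=\min\{1,(4e\rho^2m/|z|^2)^{k/2}\},\qquad K(0)=1 .$$
Let $\Pi$ be the orthogonal projection onto a uniformly random $k$-dimensional subspace of $\mathbf R^m$. By [DaGu03], Lemma 2.2, for $\beta<1$ the probability that $|\Pi z|^2\le\beta k|z|^2/m$ is at most $(\beta e^{1-\beta})^{k/2}$. Consequently
$$\Pr(|\Pi z|\le2\rho\sqrt k)\le K(z).\tag{2.4}$$

**2.4.1. Lemma.** *Fix $L>1$, $\lambda>0$ and real numbers $A,B$. Let $m=\lfloor Lk\rfloor$ and $k\to\infty$. Let $F:\mathbf R^m\to\mathbf R^m$ be a random piecewise affine 1-Lipschitz map with finite fibres, and let $\Omega_0\subset\mathbf R^m$ be a Borel set. Assume that, uniformly in $u\in\Omega_0$:*

*a) all $x\in F^{-1}(u)$ satisfy $|x|^2\le\lambda^2m+o(m)$;*

*b) $\mathbf E\operatorname{card}F^{-1}(u)\ge e^{Ak-o(k)}$;*

*c) $\mathbf E\sum_{x,y\in F^{-1}(u)}K(x-y)\le e^{Bk+o(k)}\,\mathbf E\operatorname{card}F^{-1}(u)$.*

*Then there are a Borel set $\Omega\subset\Omega_0$ and a Borel map $\Psi:\Omega\to\mathbf R^{m-k}$ with*
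$$\gamma_m(\Omega)\ge\gamma_m(\Omega_0)\exp\big(k(A-B-t-\ln(\lambda+\rho))-o(k)\big),$$
$$|\Psi u|^2\le\lambda^2(m-k)+o(k),\qquad|\Psi u-\Psi v|^2\ge|u-v|^2-4\rho^2k .$$

**Proof.** Choose $\Pi$ independently of $F$. Call $x$ *regular* if $\big||\Pi x|^2-k|x|^2/m\big|\le k^{2/3}$. For $x$ as in a), the variance of $|\Pi x|^2$ is $O(k)$. So for large $k$ each such $x$ is regular with probability at least $1/2$. Regular points as in a) satisfy
$$|\Pi x|\le\lambda_k\sqrt k,\qquad|x-\Pi x|^2\le\lambda^2(m-k)+o(k),$$
where $\lambda_k\to\lambda$.

Choose $c$ uniformly in the ball of radius $(\lambda_k+\rho)\sqrt k$ in the range of $\Pi$, and put $q=(\rho/(\lambda_k+\rho))^k$. Let $W(u)$ be the number of regular $x\in F^{-1}(u)$ with $|\Pi x-c|\le\rho\sqrt k$. Given $F$ and $\Pi$, each regular point is counted with probability $q$. Two points can both be counted only if $|\Pi(x-y)|\le2\rho\sqrt k$. By (2.4),
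$$\mathbf EW(u)\ge\frac q2\,\mathbf E\operatorname{card}F^{-1}(u),\qquad\mathbf EW(u)^2\le q\,\mathbf E\sum_{x,y\in F^{-1}(u)}K(x-y).$$
The Cauchy–Schwarz inequality gives $\Pr(W(u)>0)\ge q\,e^{(A-B)k-o(k)}$. By Fubini's theorem we can fix $F,\Pi,c$ so that $\Omega=\{u\in\Omega_0:W(u)>0\}$ has the required measure.

For $u\in\Omega$, let $x$ be the lexicographically first point counted by $W(u)$. Put $\Psi u=x-\Pi x\in\ker\Pi\cong\mathbf R^{m-k}$. If $y$ is the point chosen for $v$, then
$$|\Psi u-\Psi v|^2=|x-y|^2-|\Pi(x-y)|^2\ge|u-v|^2-4\rho^2k.\qquad∎$$

**2.5. Folding along the coordinate hyperplanes.** A simple deterministic choice of $F$ already gives a slope tending to $1$.

**2.5.1. Lemma.** *For all $t>t_0$ we have $D_+a(t)\ge1-4/t$.*

**Proof.** For $t\le4$ this is trivial, and for $4\le t\le40/9$ it follows from Lemma 2.3.3. Let $t\ge40/9$, and put
$$F(x)=\big(|x_i|-\sqrt{2/\pi}\,\big)_{i=1}^m,\qquad L=\frac{t-5/3}{\ln2},\qquad B=\tfrac32L(e\rho^2)^{1/3}.$$
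For $I\subset\{1,\dots,m\}$, let $x_I$ be obtained from $x$ by setting the coordinates outside $I$ to zero. If $x$ has no zero coordinate, its fibre consists of its $2^m$ sign changes. The sum in c) then equals $2^m\Sigma(x)$, where $\Sigma(x)=\sum_IK(2x_I)$.

We estimate $\Sigma(x)$ for $x$ distributed according to $\gamma_m$. For $\theta,\beta>0$, the expected number of $I$ with $|x_I|^2\le\theta m$ is at most
$$e^{\beta\theta m}\big(1+(1+2\beta)^{-1/2}\big)^m .$$
With $2\beta=\theta^{-2/3}$, this is at most $\exp(\frac32m\theta^{1/3})$. For $s>0$, the inequality $K(2x_I)>e^{-sk}$ means $|x_I|^2<e\rho^2e^{2s}m$. Therefore
$$\mathbf E\Sigma\le\int_0^\infty ke^{-sk}\min\{2^m,\exp(kBe^{2s/3})\}\,ds .$$

Put $s_*=L\ln2=t-5/3$. The range $s\ge s_*$ contributes at most $1$. The function $Be^{2s/3}-s$ is convex, and its value at $s_*$ is $L(\frac32e^{-7/9}-\ln2)<0$. So its maximum on $[0,s_*]$ is $B$, and $\mathbf E\Sigma\le1+ks_*e^{Bk}$.

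Let $T$ be the set of $x$ without zero coordinates such that
$$\big||x|^2-m\big|\le m^{2/3},\qquad\Big|\sum_i|x_i|-m\sqrt{2/\pi}\Big|\le m^{2/3},\qquad\Sigma(x)\le2\,\mathbf E\Sigma .$$
It is invariant under sign changes, and $\gamma_m(T)\ge1/3$ for large $k$. On $T$ we have $|F(x)|^2=|x|^2-2m/\pi+o(m)$. The set $\Omega_0=F(T)$ is a translate of the part of $T$ in the positive orthant. Hence $\gamma_m(\Omega_0)=2^{-m}e^{m/\pi+o(m)}$.

Apply Lemma 2.4.1 with $\lambda=1$ and $A=L\ln2$. It gives the admissible triple
$$\ell=t-\frac L\pi+B+\ln(1+\rho),\qquad\tau=\rho^2,\qquad P=\frac{2L}\pi-1 .$$
By (2.2) and $G\le\ln2$,
$$D_+a(t)\ge1-\frac\pi L\big(G+\ln(1+\rho)+B\big)\ge1-\frac{\pi\ln2\,(\ln2+e^{-t})}{t-5/3}-\frac{3\pi}2e^{(1-2t)/3}.$$
After multiplication by $t$, both subtracted terms decrease for $t\ge40/9$. At $t=40/9$ these products are less than $2.46$ and $1.52$ respectively, so their sum is less than $4$. ∎

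**2.6. Pleats at many scales.** To reach the optimal coefficient of $1/t$, we compose many gentle folds, in independent random directions and at widely separated scales. The next lemma describes one of them.

**2.6.1. Lemma.** *Let $1<b\le3/2$, $0<\xi<1$ and $p>0$. For all $m\ge m_0(\xi)$ there is a random piecewise affine 1-Lipschitz map $F:\mathbf R^m\to\mathbf R^m$ with finite fibres and the following properties. For $u,v\in\mathbf R^m$, write $Y=F^{-1}(u)\times F^{-1}(v)$. Then:*

*a) $|x|\le b|F(x)|+p\sqrt m$ for all $x$, and $\mathbf E\operatorname{card}F^{-1}(u)=b^m$;*

*b) $\mathbf E\operatorname{card}Y\le b^{4m}$;*

*c) $\mathbf E\operatorname{card}Y\le b^{2m}e^{11\xi m}$ if $|u-v|\ge p\sqrt m/\xi$;*

*d) $\mathbf E\operatorname{card}\{(x,y)\in Y:|x-y|\le\xi^2p\sqrt m\}\le b^me^{11\xi m}$.*

**Proof.** By scaling we may take $p=1$. Write $b=1+\eta$. Let $f:\mathbf R\to\mathbf R$ be the continuous function with $f(0)=0$, slope $1$ on $[0,1+\eta/2]$, slope $-1$ on $[1+\eta/2,b]$, and $f(y+b)=f(y)+1$.

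The function $y-bf(y)$ is $b$-periodic, with absolute value at most $\eta(1+\eta/2)\le1$. The function $N(s)=\operatorname{card}f^{-1}(s)$ is 1-periodic. It equals $3$ on $(0,\eta/2)$ and $1$ on $(\eta/2,1)$. Thus
$$\int_0^1N=b,\qquad\int_0^1N^2=1+4\eta\le\min\{3,b^4\}.$$

Choose a uniformly random orthonormal basis of $\mathbf R^m$, and independent uniform $\omega_1,\dots,\omega_m\in[0,1]$. In this basis put
$$F(x)_i=f(x_i+b\omega_i)-\omega_i .$$
Then $|x_i-bF(x)_i|\le1$ and $\operatorname{card}F^{-1}(u)=\prod_iN(u_i+\omega_i)$. This proves a), and b) follows by the Cauchy–Schwarz inequality.

For c), put $g(s)=\int_0^1N(\omega)N(\omega+s)\,d\omega$. This function is 1-periodic, is at most $3$, and has mean $b^2$. Given the basis, the expectation of $\operatorname{card}Y$ is $\prod_ig(z_i)$, where $z$ is the coordinate vector of $u-v$. This vector is uniform on a sphere of radius $s\sqrt m$, with $s\ge1/\xi$.

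The first $m-2$ coordinates of $z$ are uniform in the ball of the same radius in $\mathbf R^{m-2}$. By Stirling's formula, their density is at most $C_m$ times that of independent centred Gaussians of variance $s^2$, where $C_m=e^{o(m)}$ does not depend on $s$. The 1-periodization of a unimodal probability density is bounded by $1$ plus the maximum of that density, here by $1+\xi$. Hence
$$\mathbf E\operatorname{card}Y\le9C_m\big(b^2(1+\xi)\big)^{m-2},$$
which proves c) for large $m$.

For d), bound the indicator of $|x-y|\le\xi^2\sqrt m$ by $\exp(\xi m-\xi^{-3}|x-y|^2)$. Given the basis, the expectation is then at most $e^{\xi m}$ times a product of $m$ factors
$$\int_0^1\sum_{y\in f^{-1}(u_i+\omega)}\ \sum_{y'\in f^{-1}(v_i+\omega)}e^{-\xi^{-3}(y-y')^2}\,d\omega .$$
The inner sum has at most three terms. If $y$ is at distance more than $\xi$ from the break points of $f$, then $f$ is injective on $[y-\xi,y+\xi]$. In that case the inner sum is at most $1+2e^{-1/\xi}\le1+2\xi$. The remaining $y$ occupy length at most $4\xi$ in each period.

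Since $|f'|=1$, integrating the outer sum over $\omega$ amounts to integrating over one period in $y$. Each factor is therefore at most $b(1+2\xi)+8\xi\le be^{10\xi}$, which proves d). ∎

**2.6.2. Lemma.** *There are absolute constants $C,t_1$ such that $D_+a(t)\ge a(t)/t-Ct^{-2}\ln t$ for $t\ge t_1$.*

**Proof.** Fix a large $t$, and put
$$L=\lceil t^3\rceil,\qquad\xi=t^{-5},\qquad h=3\ln(1/\xi),\qquad b=e^{h/L},\qquad J=\Big\lfloor\frac{t-\ln4}h\Big\rfloor-3,\qquad r=Jh .$$
Then $b\le3/2$, $J\ge1$, $r=t-O(\ln t)$, and
$$4\rho\,e^{(J+3)h}\le1.\tag{2.5}$$
Let $m=Lk$, and abbreviate $Q=b^m=e^{hk}$ and $Z=e^{11\xi m}$. Take independent maps $F_1,\dots,F_J$ from Lemma 2.6.1, with scales $p_j=\xi^{3j-2}$. Put
$$F=F_1\circ\dots\circ F_J,\qquad\Omega_0=\{u:\big||u|^2-m\big|\le m^{2/3}\}.$$

By part a) of that lemma, $\mathbf E\operatorname{card}F^{-1}(u)=Q^J=e^{rk}$, and $|x|\le b^J(|u|+2\xi\sqrt m)$ on $F^{-1}(u)$. So hypotheses a) and b) of Lemma 2.4.1 hold with
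$$\lambda=e^{r/L}(1+2\xi),\qquad A=r .$$

It remains to check hypothesis c). For $x\in F^{-1}(u)$ define points $x^{(J)}=x$ and $x^{(j-1)}=F_j(x^{(j)})$, so that $x^{(0)}=u$. Put $d_j=\xi^{3j}\sqrt m$, and note that
$$d_j=\xi^2p_j\sqrt m,\qquad d_{j-1}=p_j\sqrt m/\xi .$$
For $x,y\in F^{-1}(u)$, the distances $|x^{(j)}-y^{(j)}|$ are nondecreasing in $j$, whereas $d_j$ decreases. Define the *type* of $(x,y)$ as the least $j$ with $|x^{(j)}-y^{(j)}|>d_j$, or as $\infty$ if there is none.

Expose $F_1,F_2,\dots$ in this order. By part d) of Lemma 2.6.1, the expected number of pairs of type $\infty$ is at most $(QZ)^J$. For pairs of finite type $j\ge1$, use part d) at the steps before $j$, part b) at step $j$, and part c) at the later steps. Their expected number is at most
$$(QZ)^{j-1}\,Q^4\,(Q^2Z)^{J-j}\le Z^JQ^{2J+3-j}.$$
Each such pair has $|x-y|>d_j$, so $K(x-y)\le(4\rho e^{jh})^k=(4\rho)^kQ^j$. By (2.5), the pairs of type $j$ contribute at most $Z^JQ^J$ to the expected sum. Altogether
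$$\mathbf E\sum_{x,y\in F^{-1}(u)}K(x-y)\le(J+1)Z^JQ^J .$$
Thus hypothesis c) holds with $B=11\xi LJ=O(1/t)$.

Since $\lambda^2=1+2r/L+O(t^{-4})$, Lemma 2.4.1 gives an admissible triple with $\tau=\rho^2$ and
$$\ell=t-r+B+\ln(\lambda+\rho)=t-r+O(1/t),\qquad P=\lambda^2(L-1)-L=2r-1+O(1/t).$$
By (2.2) and $0\le G\le\ln2$,
$$D_+a(t)\ge\frac{r-G+O(1/t)}{r+O(1/t)}=1-\frac Gt+O\Big(\frac{\ln t}{t^2}\Big).$$
Finally, $1-G/t=a(t)/t$. ∎

**2.7. The slope of the asymptotic bound.** We can now collect these estimates.

**2.7.1. Theorem.** *For $\varphi>0$ we have $\alpha(\varphi)=a(t)/\ln2$, and $(R,\varphi)\in\mathcal U$ if and only if $R<\alpha(\varphi)$. For every $0<\varphi<\pi/2$, all four Dini derivatives of $a$ at $t=-\ln\sin(\varphi/2)$ satisfy*
$$\max\Big\{\frac{a(t)}{10\,t},\ 1-\frac4t\Big\}\le Da(t)\le1 .$$
*There are absolute constants $C,t_1$ such that, for $t>t_1$, they also satisfy*
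$$Da(t)\ge\frac{a(t)}t-C\,\frac{\ln t}{t^2}.$$
*In particular, $\alpha$ is strictly decreasing and locally bi-Lipschitz on $(0,\pi/2)$, and as $\varphi\to0$ all its Dini derivatives are*
$$D\alpha(\varphi)=-\frac1{\varphi\ln2}\Big(1+O\Big(\frac1{\ln(1/\varphi)}\Big)\Big).$$

**Proof.** The first assertion is Proposition 2.1.2. The upper bound is Lemma 2.1.1.

Since $a$ is Lipschitz, $a(t')-a(t)=\int_t^{t'}D_+a$. Lemmas 2.3.3, 2.5.1 and 2.6.2 bound the integrand from below by continuous functions. The same bounds therefore hold for all four Dini derivatives at every point of the stated ranges.

The last assertions follow from $a(t)>0$ for $t>t_0$ and from $dt/d\varphi=-\frac12\cot(\varphi/2)$. ∎

**2.7.2. Remark.** Proposition 2.2.2 with $s=a(t)$ shows that (2.1) cannot certify a slope above $a(t)/t$. This is a limit on the method. It is not an upper bound on the actual slope of $a$.

## 3. Sphere packings and the asymptotic bound at small angles

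**3.1. The constant term.** Recall that $\sigma=\limsup\Delta_n^{1/n}$. The covering argument and [KaLe78] give $1/2\le\sigma\le2^{-0.599}<2/3$. The upper bound was lowered to $\sqrt{e/2\pi}$ in [Op26], and slightly further in [Zu26].

For fixed $n$, the density of optimal spherical codes tends to the Euclidean packing density as $\varphi\to0$ (see [HamZeg97]). The asymptotic bound takes the two limits in the opposite order.

In the next theorem the left inequality is Yaglom's. The right one, with $1+2\rho$ in place of the square root, follows from the usual greedy placement of translates and is probably folklore. We refine it by a deletion argument.

**3.1.1. Theorem.** *Put $w=\sqrt{1-1/(2\sigma)}$, so that $0\le w<1/2$. For $0<\varphi\le\pi/2$ and $\rho=\sin(\varphi/2)$,*
$$\frac\sigma\rho\le2^{\alpha(\varphi)}\le\frac\sigma\rho\sqrt{1+4w\rho+4\rho^2}.\tag{3.1}$$

**Proof.** Take a packing of density $\Delta$ by balls of radius $\rho$. Some unit ball contains at least $\Delta\rho^{-n}$ centres. Lifting them gives $M(n+1,\varphi)\ge\Delta_n\rho^{-n}$, and the left inequality follows.

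For the right inequality, rescale an optimal code to a set $X$ on the sphere of radius $r_0=1/(2\rho)$, with distances at least $1$. Fix $v\in(w,1)$, and put $r_1^2=r_0^2+2r_0v+1$. Let $\chi=(1-v^2)^{n/2+o(n)}$ be the measure of a cap of radius $\arccos v$, and put
$$\nu=\tfrac12\min\{r_1^{-n}\operatorname{card}X,\ \chi^{-2}\}.$$
Let $\kappa_n$ be the volume of the unit ball. For a large integer $N$, take a cubical flat torus whose volume $V$ satisfies $N\kappa_n\operatorname{card}X=\nu V$. We choose $N$ so that its side exceeds $2r_1$.

Place $N$ copies of $X$ in the torus, with independent uniform centres and independent uniform rotations. Call a point of a copy *private* if it is at distance more than $r_1$ from the centres of all other copies. Since $N\kappa_nr_1^n\le V/2$, each point is private with probability at least $1/2$.

Consider two points $x=c+r_0e$ and $x'=c'+r_0e'$ of different copies, with centres $c,c'$. The variables $x,x',e,e'$ are independent and uniform. Suppose that both points are private and that $x'=x+z$ with $|z|<1$. Then $|r_0e+z|>r_1$ and $|r_0e'-z|>r_1$. Expanding the squares gives
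$$\langle e,z\rangle>v|z|,\qquad\langle e',-z\rangle>v|z| .$$
So this event has probability at most $\chi^2\kappa_n/V$. The expected number of such unordered pairs is at most $\frac12\nu\chi^2N\operatorname{card}X\le\frac14N\operatorname{card}X$.

Keep the private points and delete one point of each such pair. For some outcome, at least $\frac14N\operatorname{card}X$ points remain, and their distances are at least $1$. They define a periodic packing, so $\Delta_n\ge2^{-n}\nu/4$.

Taking $n$-th roots along dimensions that realize $a(t)$, we get
$$2\sigma\ge\min\{e^{a(t)}/r_1,\ (1-v^2)^{-1}\}.$$
The second entry exceeds $2\sigma$ because $v>w$. Hence $e^{a(t)}\le2\sigma r_1=(\sigma/\rho)\sqrt{1+4v\rho+4\rho^2}$. Let $v\to w$. ∎

**3.2. Consequences.** Theorems 2.7.1 and 3.1.1 together identify the sphere packing constant as a derivative of the asymptotic bound.

**3.2.1. Corollary.** *As distinct positive angles $\varphi,\psi$ tend to $0$ in any manner,*
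$$\frac{2^{-\alpha(\varphi)}-2^{-\alpha(\psi)}}{\varphi-\psi}\longrightarrow\frac1{2\sigma}.$$

**Proof.** The function $2^{-\alpha}=e^{-a}$ is locally Lipschitz on $(0,\pi/2)$. Almost everywhere, its derivative in $\varphi$ is
$$\tfrac12\cos(\varphi/2)\cdot\frac{e^{-a(t)}}\rho\cdot a'(t).$$
As $\varphi\to0$, the middle factor tends to $1/\sigma$ by (3.1), and the last tends to $1$ by Theorem 2.7.1. Integrate between $\psi$ and $\varphi$. ∎

**3.2.2. Corollary.** *The Minkowski bound $\Delta_n\ge2^{-n}$ can be improved by an exponential factor in infinitely many dimensions if and only if, for at least one $\varphi\in(0,\pi/2)$,*
$$\alpha(\varphi)>\frac12\log_2\Big(1+\frac1{4\sin^2(\varphi/2)}\Big).$$

**Proof.** If $\sigma=1/2$, then $w=0$, and the right inequality of (3.1) excludes such an angle. If $\sigma>1/2$, the left inequality shows that every sufficiently small angle qualifies. ∎
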